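# Integer Dimension and Merging of Funnels in Contracting Patterns of Periodic Lipschitz Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Poincaré map of a periodic differential inclusion contracts in the Hausdorff metric, all funnels approach one periodic pattern. We ask whether funnels that start in this pattern ever meet, and whether the pattern can be a fractal. The right-hand side is assumed to be compact-valued, convex-valued and Lipschitz in the state, with no smoothness or accessibility condition. We prove that the topological, Hausdorff and box dimensions of a contracting pattern equal one integer $k$, and that its $k$-dimensional measure is positive and finite. Moreover, the pattern has a relatively open dense subset, each compact part of which eventually lies in all funnels that start in the pattern. These facts come from a dichotomy, valid whenever the funnel of every point of the pattern converges to the whole pattern: either the above conclusions hold, or each such funnel is met by the funnels of only a meagre set of points of the pattern. The second case can occur, with non-integer dimension, if the initial distance in the contraction estimate is raised to any power less than one.

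## I. Introduction

A rhythmic motion is useful when it survives perturbations, and contraction theory explains this robustness: a contracting periodic system forgets its initial state and settles on one periodic orbit [2], [3]. If the forces or the tempo are uncertain, the orbit widens into a periodic tube. Qian and Fang [1] model this situation by a differential inclusion in the phase coordinate, and study its funnels, which they call Rf-solutions. When the set-valued Poincaré map contracts, they obtain a periodic funnel from Nadler's theory [4]. We call its cross-section the *pattern*.

The fixed point argument says nothing about the shape of the pattern, and in discrete time the same argument is the standard way to produce fractals [5]. For example, let $dx/d\phi=-x+u$, with $u\in\{0,1\}$ held fixed during each cycle. The limit set is a Cantor set. The funnels of two of its points approach each other exponentially, yet never contain a common state at the same time. This suggests a question about the systems of [1]: *do funnels in a contracting pattern actually merge, and can the pattern be a fractal?*

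Earlier work treats nondegenerate uncertainty. For smooth systems with an accessibility rank condition, invariant control sets have interior points, and these are reached exactly [6], [7]. Set-valued dynamics whose images contain balls is studied in [8], and boundaries of invariant sets in [9]. Without a rank condition, Sussmann's theorem [10] places the orbits of smooth vector fields in immersed manifolds, and [11] gives a Lipschitz version under a finite type condition. A pattern, however, is a limit of funnel sections, and the closure of an immersed manifold can be a fractal. We know of no published result that answers the question.

The contributions, all for convex-valued Lipschitz inclusions, are as follows.

1. If the funnel of each point of a pattern converges to the pattern, then the pattern is either *solid* or *layered*. A solid pattern has integer dimension, and its funnels merge in finite time. In a layered pattern, typical funnels never meet (Theorem 1).
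2. Every contracting pattern is solid. Only the funnels are required to contract, not individual trajectories (Theorem 2).
3. Theorem 2 fails if the contraction estimate is Hölder in the initial state, for any exponent below one and any exponential rate (Theorem 3).

Working at a point of maximal rank is an idea of Krener [6]. The constant rank theorem is unavailable for Lipschitz maps, so we use Stokes' theorem for currents instead, and then run the flows backward from one point. From [1] we take only the model and its stability notions.

Section II represents funnels by flows. Section III proves the dichotomy, and Section IV treats contraction and its sharpness. Section V applies the results to smooth systems with uncertain tempo, and Section VI concludes.

## II. Periodic Patterns and Selection Flows

Consider the phase-based inclusion
$$\frac{dx}{d\phi}\in F(\phi,x),\qquad x\in\mathbb R^n. \tag{1}$$
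We write $d_H$ for the Hausdorff metric and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. The following assumption stands throughout.

**Assumption 1.** The values of $F$ are nonempty, compact and convex. The map $F$ is measurable and $2\pi$-periodic in $\phi$, the sets $F(\phi,0)$ are uniformly bounded, and $d_H(F(\phi,x),F(\phi,y))\le\lambda|x-y|$.

Let $\mathcal P(x)$ be the set of values at phase $2\pi$ of the absolutely continuous solutions that start from $x$ at phase $0$. Put $\mathcal P(A)=\bigcup_{x\in A}\mathcal P(x)$. The compact set $\mathcal P^N(x)$ is the cross-section of the funnel of $x$ after $N$ cycles.

**Definition 1 (Pattern).** A *pattern* is a nonempty compact set $K$ with $\mathcal P(K)=K$. It is *convergent* if $d_H(\mathcal P^N(x),K)\to0$ for every $x\in K$. It is *contracting* if, for some $C>0$ and $\kappa\in(0,1)$,
$$d_H(\mathcal P^N(x),\mathcal P^N(y))\le C\kappa^N|x-y|\qquad(x,y\in K,\ N\ge1). \tag{2}$$
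For subsets of $K$, the words open, dense and meagre refer to the relative topology.

**Remark 1.** These notions are once-per-cycle counterparts of the graphical incremental asymptotic and exponential stability of [1], tested only on $K$. A contracting pattern is convergent, since $K=\bigcup_{y\in K}\mathcal P^N(y)$. If (2) holds on a nonempty compact set $D$ with $\mathcal P(D)\subset D$, Banach's theorem gives a unique pattern in $D$. Trajectories need not approach one another: the unit circle is a contracting pattern of $dx/d\phi\in[-1,1]\,ix$ in $\mathbb C$.

Let $V_N=L^1([0,2\pi N];\mathbb R^n)$. We call its elements *controls*.

**Lemma 1 (Selection flows).** There are homeomorphisms $\Phi^v$ of $\mathbb R^n$, indexed by $v\in V_N$, with the following properties.

i) $\mathcal P^N(x)=\{\Phi^v(x):v\in V_N\}$, and concatenation of controls corresponds to composition of maps.

ii) The maps $(v,x)\mapsto\Phi^v(x)$ and $(v,x)\mapsto(\Phi^v)^{-1}(x)$ are Lipschitz on $V_N\times\mathbb R^n$.

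iii) Call $s\mapsto\Phi^{(1-s)u+su'}(x)$, $0\le s\le1$, a *control segment based at* $x$. For every $x$ and $\eta>0$ there is a finite set to which each point of $\mathcal P^N(x)$ is joined by such a segment of diameter at most $\eta$.

*Proof.* We use two facts from [12, Sec. 9.4]. The Steiner point $\operatorname{st}(A)\in A$ is a Lipschitz function of a compact convex set $A$. The set $A\cap\overline B(v,2\operatorname{dist}(v,A))$ is a Lipschitz function of $(A,v)$. Hence
$$f(\phi,x,v)=\operatorname{st}\Big(F(\phi,x)\cap\overline B\big(v,2\operatorname{dist}(v,F(\phi,x))\big)\Big)$$
is measurable in $\phi$ and uniformly Lipschitz in $(x,v)$. It belongs to $F(\phi,x)$ and satisfies
$$|f(\phi,x,v)-v|\le2\operatorname{dist}(v,F(\phi,x)). \tag{3}$$
Let $\Phi^v$ be the solution map of $x'=f(\phi,x,v(\phi))$ over $[0,2\pi N]$. By (3), any solution $\xi$ of (1) is produced by the control $v=\xi'$. This proves i), and Gronwall's inequality gives ii).

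For iii), the solutions starting from $x$ have a finite $\eta'$-net in the uniform norm, for every $\eta'>0$. Let $\xi_0,\xi_1$ be two solutions from $x$ at distance at most $\eta'$, and put $\xi_s=(1-s)\xi_0+s\xi_1$. Convexity gives $\operatorname{dist}(\xi_s',F(\phi,\xi_s))\le\lambda\eta'$. By (3) and Gronwall's inequality,
$$|\Phi^{\xi_s'}(x)-\xi_s(2\pi N)|\le C_N\eta'.$$
The control segment therefore has diameter at most $(2C_N+1)\eta'$. $\square$

Every $\Phi^v$ maps a pattern into itself.

**Lemma 2 (Steering).** Let $K$ be a convergent pattern and $U\subset K$ a nonempty open set. For all large $N$, the set $\mathcal P^N(x)$ meets $U$ for every $x\in K$. Consequently, finitely many sets $(\Phi^w)^{-1}(U)$ cover $K$.

*Proof.* Choose a closed set $A\subset U$ with nonempty interior in $K$. The closed sets
$$K_j=\{x\in K:\mathcal P^N(x)\cap A\neq\emptyset\text{ for all }N\ge j\}$$
cover $K$, so one of them has nonempty interior by Baire's theorem. Every point of $K$ can be steered into that interior. By continuity and compactness, this takes at most $j'$ cycles for some fixed $j'$. Thus every $N\ge j+j'$ works. The last assertion follows by compactness. $\square$

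## III. Rank and Merging Analysis

In this section $K$ is a convergent pattern. The plan is to attach to each point a small disk in its future, and to show that the current carried by this disk is locally constant on each funnel section.

**Definition 2 (Rank).** A *family* with $j$ parameters is a collection
$$\Psi_b=\Phi^{v_0+b_1v_1+\dots+b_jv_j},\qquad b\in\mathbb R^j,$$
with all $v_i$ in the same $V_N$. The *rank* $k$ of $K$ is the largest rank of the differential of $b\mapsto\Psi_b(x)$, over all families, all $x\in K$, and all points of differentiability. A *cell* is the image of a closed ball of $\mathbb R^k$ under a Lipschitz map into $\mathbb R^n$.

If $k=0$, all control segments based in $K$ are constant. Then $K$ is a single point, and the theorems below are trivial for it. We therefore assume $k\ge1$ in the proofs.

For a closed ball $B\subset\mathbb R^k$ and a Lipschitz map $\psi:B\to\mathbb R^n$, let $[\psi]$ be the current $\omega\mapsto\int_B\psi^*\omega$, acting on smooth compactly supported $k$-forms. We need three standard facts [13, Sec. 4.1].

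* **(C1)** $\operatorname{spt}[\psi]\subset\psi(B)$, and $\operatorname{spt}[\Gamma\circ\psi]=\Gamma(\operatorname{spt}[\psi])$ for every bi-Lipschitz homeomorphism $\Gamma$ of $\mathbb R^n$.
* **(C2)** If $\psi_i\to\psi$ uniformly with bounded Lipschitz constants, then $[\psi_i]\to[\psi]$ weakly.
* **(C3)** If $H:[0,1]\times B\to\mathbb R^n$ is Lipschitz and $\operatorname{rank}DH\le k$ almost everywhere, then $[H(0,\cdot)]$ and $[H(1,\cdot)]$ agree outside $H([0,1]\times\partial B)$.

The last fact is Stokes' theorem, since $H^*d\omega=0$ almost everywhere.

**Lemma 3 (Future disks).** For each $q\in K$ there is a family $\Psi$ with $k$ parameters that has the following property. Let $B_r$ be the closed ball of radius $r$ about $0$ in $\mathbb R^k$, and write
$$\psi_p(b)=\Psi_b(p)\quad(b\in B_r),\qquad \Delta_p=\psi_p(B_r).$$
For every sufficiently small $r>0$ there are $\rho,c>0$ and an open set $O\subset\mathbb R^n$ such that, whenever $|p-q|<\rho$:

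i) $\mathcal H^k(\Delta_p)\ge c$, and $\Delta_p$ has topological dimension at least $k$;

ii) $\psi_p(\partial B_r)$ misses $O$, and the restriction $T_p$ of $[\psi_p]$ to $O$ is nonzero.

*Proof.* Suppose first that the rank $k$ is attained at $x=q$. Restricting the parameters to an affine $k$-plane gives a family for which $b\mapsto\Psi_b(q)$ has an injective differential at $0$. There is then an affine map $\Pi:\mathbb R^n\to\mathbb R^k$ with $\Pi\Psi_b(q)=b+o(|b|)$. For small $r$, and then small $\rho$,
$$|\Pi\psi_p(b)-b|\le r/2\qquad(b\in B_r,\ |p-q|<\rho).$$
Set $O=\{z:|\Pi z|<r/2\}$. The set $\psi_p(\partial B_r)$ misses $O$, and $\Pi\psi_p$ has degree one over the open ball of radius $r/2$. In particular $\Pi(\Delta_p)$ contains this ball, which gives $c$.

If $\omega$ is a $k$-form supported in that ball and has integral one, then $\int_{B_r}\psi_p^*\Pi^*\omega=1$. Hence $T_p\ne0$.

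A continuous map into $\mathbb R^k$ from a compact metric space of dimension less than $k$ can be uniformly approximated by maps omitting $0$ [14, Ch. VI]. The nonzero degree excludes this for $\Pi|_{\Delta_p}$, so $\Delta_p$ has topological dimension at least $k$.

It remains to see that the rank is attained at every $q'\in K$. By Lemma 2, some $p=\Phi^w(q')$ satisfies $|p-q|<\rho$. Since $\mathcal H^k(\Delta_p)>0$, the area formula shows that $b\mapsto\Psi_b\Phi^w(q')$ has rank $k$ at some point of differentiability. $\square$

Fix one choice of $q,\Psi,r,\rho,O$, and put $W=\{p\in K:|p-q|<\rho\}$. By (C2), the map $T:p\mapsto T_p$ is weakly continuous on $W$.

**Lemma 4.** The map $T$ has the following properties.

i) Each level set of $T$ lies in a cell.

ii) $T$ is constant on every control segment that is based at a point of $K$ and stays in $W$.

iii) $T$ is locally constant on $W\cap\mathcal P^N(x)$, for every $x\in K$ and $N\ge1$.

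*Proof.* i) Given a value of $T$, choose a point $z$ in its support. If $T_p$ has this value, then $z\in\Delta_p$ by (C1). Hence $p$ lies in the cell
$$\{\Psi_b^{-1}(z):b\in B_r\}.$$

ii) The map $H(s,b)=\Psi_b\big(\Phi^{(1-s)u+su'}(x)\big)$ comes from a family with $k+1$ parameters. By the definition of $k$, its rank is at most $k$ almost everywhere. By Lemma 3, $H([0,1]\times\partial B_r)$ misses $O$. Now apply (C3) to each subsegment.

iii) Let $p\in W\cap\mathcal P^N(x)$, and take $0<2\eta<\rho-|p-q|$. By Lemma 1 iii) and part ii), $T$ takes finitely many values on the points of $\mathcal P^N(x)$ within $\eta$ of $p$. A continuous map with finitely many values is locally constant. $\square$

For $y\in K$, define the set of points whose funnels meet that of $y$, possibly after different numbers of cycles:
$$\mathcal L(y)=\{p\in K:\mathcal P^N(p)\cap\mathcal P^{N'}(y)\ne\emptyset\text{ for some }N,N'\ge1\}.$$
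It contains $y$ and every $\mathcal P^N(y)$.

**Lemma 5.** Countably many cells cover $\mathcal L(y)$.

*Proof.* By Lemma 4 iii), the set $\mathcal T$ of values of $T$ on $W\cap\bigcup_N\mathcal P^N(y)$ is countable. Fix a countable dense subset of each $V_N$.

Let $p\in\mathcal L(y)$. Steering a common point of the two funnels into $W$, we obtain a control $u$ and an integer $N'$ with $\Phi^u(p)\in W\cap\mathcal P^{N'}(y)$. Choose $u'$ in the dense subset so close to $u$ that the control segment from $\Phi^u(p)$ to $\Phi^{u'}(p)$ stays in $W$. Lemma 4 ii) gives $T_{\Phi^{u'}(p)}\in\mathcal T$.

By Lemma 4 i), $\Phi^{u'}(p)$ lies in one of countably many fixed cells. Their preimages under the countably many maps $\Phi^{u'}$ are again cells, and they cover $\mathcal L(y)$. $\square$

**Theorem 1 (Dichotomy).** Under Assumption 1, let $K$ be a convergent pattern of rank $k$. For all large $N$, every $\mathcal P^N(x)$ with $x\in K$ has Hausdorff dimension $k$. Moreover, exactly one of the following holds.

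**(S)** $K$ is *solid*:

i) Finitely many cells cover $K$, and $0<\mathcal H^k(U)<\infty$ for every nonempty open $U\subset K$. The topological, Hausdorff and box dimensions of $K$ all equal $k$.

ii) There is an open dense set $K^\circ\subset K$ such that, for every compact $A\subset K^\circ$, there is $N_0$ with
$$A\subset\mathcal P^N(x)\qquad\text{for all }x\in K,\ N\ge N_0 .$$

**(L)** $K$ is *layered*: $\mathcal L(y)$ is meagre for every $y\in K$, and $\mathcal H^k$ is not $\sigma$-finite on any nonempty open subset of $K$.

*Proof.* For large $N$, Lemma 2 shows that each $\mathcal P^N(x)$ contains a disk $\Delta_p$ with $p\in W$. The first assertion follows from Lemmas 3 and 5. Clearly (S) and (L) exclude each other. We distinguish them by the condition

$(\ast)$ some nonempty open subset of $K$ is covered by countably many cells.

Steps 1–3 derive (S) from $(\ast)$. Step 4 derives (L) from its failure.

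***Step 1: Finite measure.*** Cells are compact, so Baire's theorem gives a nonempty open subset of $K$ inside a single cell. By Lemma 2, finitely many cells cover $K$. Thus $\mathcal H^k(K)<\infty$, and the upper box dimension of $K$ is at most $k$.

Since $\Delta_q\subset K$, the topological dimension is at least $k$ and $\mathcal H^k(K)>0$. Topological dimension never exceeds Hausdorff dimension [14, Ch. VII], so all three dimensions equal $k$. By Lemma 2, no nonempty open subset of $K$ is null. This proves i).

***Step 2: Supports are open.*** For a Lipschitz map $\psi:B\to K$, put
$$S(\psi)=\operatorname{spt}[\psi]\setminus\psi(\partial B).$$
We claim that $S(\psi)$ is open in $K$. Let $z\in S(\psi)$ and $d=\operatorname{dist}(z,\psi(\partial B))>0$. Apply Lemma 3 at $z$, and mark the resulting objects with a tilde. Let $L$ be a common Lipschitz constant for $\tilde\Psi_b(x)$ in $b$ and for $\tilde\Psi_b^{-1}(x)$ in $x$. Choose $\tilde r$ so small that $2L\tilde r<d/L$.

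For all $p\in K$ near $z$, the disk $\tilde\Delta_p$ meets $\tilde\Delta_z$. Otherwise there are $p_i\to z$ whose disks converge to $\tilde\Delta_z$ in the Hausdorff metric, while each is at positive distance from it. A subsequence of these disks is pairwise disjoint. Each lies in $K$ and has measure at least $\tilde c$, contradicting Step 1.

Thus, for $p\in K$ near $z$, there are $b,b'\in B_{\tilde r}$ with
$$\tilde\Psi_b(p)=\tilde\Psi_{b'}(z)=:y.$$
Consider $H(s,a)=\tilde\Psi_{(1-s)b+sb'}(\psi(a))$. It takes values in $K$, and $\mathcal H^{k+1}(K)=0$, so its rank is at most $k$ almost everywhere by the area formula. For $a\in\partial B$,
$$|H(s,a)-y|\ge d/L-2L\tilde r>0.$$
By (C3), the currents $[\tilde\Psi_b\circ\psi]$ and $[\tilde\Psi_{b'}\circ\psi]$ agree near $y$. By (C1), $y$ lies in the support of the second, hence of the first. Applying (C1) again gives $p\in\operatorname{spt}[\psi]$, which proves the claim.

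***Step 3: Merging.*** The set $S(\psi_q)$ is nonempty by Lemma 3. Choose $w$ such that $\Phi^w(S(\psi_q))=S(\Phi^w\circ\psi_q)$ meets $W$. This set is open by Step 2, and it lies in some $\mathcal P^N(q)$. Lemma 4 iii) therefore gives a nonempty open $U\subset W$ on which $T$ is constant.

Let $Z$ be the support of this common value. For every $p\in U$,
$$Z=S(\psi_p)\cap O\subset\Delta_p.$$
By Lemma 2 there is $N_1$ with $Z\subset\mathcal P^{N_1}(x)$ for all $x\in K$. Define
$$K^\circ=\bigcup_w\Phi^w(Z),$$
where $w$ runs over all controls. Each set $\Phi^w(Z)=S(\Phi^w\circ\psi_p)\cap\Phi^w(O)$ is open by Step 2, and their union is dense by Lemma 2.

If $w\in V_M$, then $\Phi^w(Z)\subset\mathcal P^{N_1+M}(x)$ for all $x\in K$. The same holds for every larger exponent, since we may replace $x$ by a later point of its funnel. A compact subset of $K^\circ$ is covered by finitely many sets $\Phi^w(Z)$, which proves ii).

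***Step 4: The layered case.*** If $(\ast)$ fails, every cell meets $K$ in a nowhere dense set. By Lemma 5, every $\mathcal L(y)$ is meagre.

Take a maximal set $I\subset W$ such that $y'\notin\mathcal L(y)$ for distinct $y,y'\in I$. Then $W\subset\bigcup_{y\in I}\mathcal L(y)$, so $I$ is uncountable by Baire's theorem. The disks $\Delta_y$, $y\in I$, are pairwise disjoint compact subsets of $K$ of positive measure. Hence $\mathcal H^k$ is not $\sigma$-finite on $K$. By Lemma 2, it is not $\sigma$-finite on any nonempty open subset. $\square$

Since $\mathcal P^N(y)\subset\mathcal L(y)$, the theorem gives the following criterion.

**Corollary 1.** For a convergent pattern, the following are equivalent: it is solid; any two funnels that start in it meet; some $\mathcal P^N(x)$ with $x\in K$ has nonempty interior in $K$.

**Remark 2.** The set $K^\circ$ can be smaller than $K$. For $dx/d\phi\in-x+[0,1]$ we have $K=[0,1]$, and $1$ is never reached from $0$. The dimensions do not depend on the phase at which the funnel is cut, because selection flows embed each cross-section into every other by a bi-Lipschitz map.

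## IV. Contracting Periodic Patterns

Lemma 4 controls each funnel section separately, whereas the pattern is their limit. Contraction bridges this gap: it joins the points added in late cycles to an early section by short paths inside the funnel.

**Theorem 2 (Contraction implies solidity).** Under Assumption 1, every contracting pattern is solid.

*Proof.* Choose an iterate $\mathcal Q$ of $\mathcal P$ that is $\frac12$-Lipschitz on $K$. Nadler's theorem [4] states that a Hausdorff contraction with nonempty closed bounded values in a complete metric space has a fixed point. So there is $x^*\in K$ with $x^*\in\mathcal Q(x^*)$. The compact sets $A_N=\mathcal Q^N(x^*)$ increase, and their union is dense in $K$.

***Step 1: Short paths.*** Each $a\in A_1$ is joined to $x^*$ by a control segment $\gamma$ in $A_1$. Taking derivatives of solutions as the two controls, we obtain a Lipschitz constant $\ell$ for $\gamma$ that is independent of $a$.

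Let $p\in A_{N+1}$, and choose $a\in A_1$ with $p\in\mathcal Q^N(a)$. The set-valued map $s\mapsto\mathcal Q^N(\gamma(s))$ is $2^{-N}\ell$-Lipschitz, and its values are compact subsets of $A_{N+1}$.

It has a selection through $p$ with the same Lipschitz constant, by the following standard argument [15]. Put $p_0=p$, and choose $p_{i+1}\in\mathcal Q^N(\gamma((i+1)/j))$ nearest to $p_i$. The interpolating polygons are $2^{-N}\ell$-Lipschitz on $[0,1]$, and a subsequence converges to a selection as $j\to\infty$.

This selection ends in $\mathcal Q^N(x^*)=A_N$. By concatenation, for $M\ge N$, every point of $A_M$ is joined to $A_N$ by a path in $A_M$ of length at most $2^{1-N}\ell$.

***Step 2: Finitely many currents.*** Fix $N$ with $2^{1-N}\ell<\rho/4$. By Lemma 4 iii), $T$ takes finitely many values on the compact set $A_N\cap\overline B(q,\rho/2)$.

Let $M\ge N$ and $p\in A_M$ with $|p-q|<\rho/4$. The path from Step 1 stays in $W\cap A_M$ and ends in that compact set. Since $T$ is locally constant on $W\cap A_M$, it is constant along the path. Thus $T_p$ is one of the same finitely many values, whatever $M$ is.

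By Lemma 4 i), all these points $p$ lie in one finite union of cells. That union is closed, so it contains $\{p\in K:|p-q|<\rho/4\}$. Condition $(\ast)$ holds, and $K$ is solid. $\square$

The proof uses the Lipschitz dependence on the initial state in (2), and not only the exponential rate. This is unavoidable.

**Theorem 3 (Sharpness).** For all $\gamma,\kappa\in(0,1)$ there is a continuous inclusion in $\mathbb R^8$ that satisfies Assumption 1 and has a pattern $K$ with the following properties.

i) There is a compact neighbourhood $D$ of $K$ with $\mathcal P(D)\subset D$, and a constant $C$, such that for $x,y\in D$ and $N\ge1$,
$$d_H(\mathcal P^N(x),K)\le C\kappa^N,\qquad d_H(\mathcal P^N(x),\mathcal P^N(y))\le C\kappa^N|x-y|^\gamma .$$

ii) The Hausdorff dimension of $K$ lies strictly between $1$ and $2$. In particular, $K$ is layered.

*Proof.* We take Smale's solenoid [16], realize its doubling map by shears as in Klee's extension trick [17], and add an uncertain motion along its leaves.

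***Step 1: The solenoid.*** Fix $0<\nu\le1/6$. Let $\Sigma$ be the group of sequences $w=(w_0,w_1,\dots)$ of unit complex numbers with $w_{j+1}^2=w_j$. Put
$$\iota(w)=\Big(w_0,\ \sum_{j\ge1}\nu^{j-1}w_j\Big),\qquad K_0=\iota(\Sigma)\subset\mathbb C^2 .$$
For $w,w'\in\Sigma$, let $d_j=|w_j-w_j'|$. Let $J$ be the first index $j\ge1$ with $d_j>\sqrt2$, and interpret $\nu^{J-1}$ as $0$ if there is none.

Since $d_{j-1}=d_j\sqrt{4-d_j^2}$, we have $d_j\le d_0$ for $j<J$. In $\sum_{j\ge1}\nu^{j-1}d_j$, the terms before $J$ therefore total at most $2d_0$, and those after $J$ at most $0.4\,\nu^{J-1}$. So the second components of $\iota(w)$ and $\iota(w')$ differ by at least $\nu^{J-1}-2d_0$. This gives
$$|\iota(w)-\iota(w')|\le d_0+\sum_{j\ge1}\nu^{j-1}d_j\le3(d_0+\nu^{J-1})\le12|\iota(w)-\iota(w')|. \tag{4}$$

For fixed $w$ and $t\le1$, the set $\{w':d_0\le t,\ J>j\}$ has Haar measure comparable to $t2^{-j}$, because exactly one of the two square roots is allowed at each of $j$ steps. By (4), small balls of radius $t$ in $K_0$ have measure comparable to $t^\alpha$, where
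$$\alpha=1+\frac{\log2}{\log(1/\nu)}\in(1,2).$$
Hence $K_0$ has Hausdorff dimension $\alpha$.

***Step 2: Sliding and doubling.*** The flow $w_j\mapsto e^{is2^{-j}}w_j$ induces a flow $\sigma_s$ on $K_0$, with generator
$$E(\iota(w))=\Big(iw_0,\ \sum_{j\ge1}i2^{-j}\nu^{j-1}w_j\Big).$$
By (4), $E$ is $12$-Lipschitz. Extend it to $\mathbb C^2$ with the same constant by Kirszbraun's theorem, and keep the name $\sigma_s$ for its flow. Define
$$g(a,z)=(\hat a^2,\ \hat a+\nu z),\qquad\hat a=a/\max\{|a|,\tfrac12\}.$$
Then $g(\iota(w))=\iota(w^2)$, and $g\sigma_s=\sigma_{2s}g$ on $K_0$. The inverse of $g|_{K_0}$ is induced by the shift, so it is Lipschitz by (4). Let $h$ be a Lipschitz extension of this inverse to $\mathbb C^2$.

Suppose that $p=(a,z)$ is at distance $d\le\frac12$ from $K_0$. Slide a nearest point of $K_0$ along $\sigma$ by a time of modulus at most $\pi d$, until its first coordinate is $\hat a$. The second component of $E$ has modulus at most $1$ on $K_0$, so we reach $(\hat a,z^*)\in K_0$ with $|z-z^*|\le5d$. Therefore
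$$\operatorname{dist}(g(p),K_0)\le5\nu\operatorname{dist}(p,K_0). \tag{5}$$

***Step 3: The inclusion.*** Write $x=(p,p')\in\mathbb C^2\times\mathbb C^2$, and put $K=K_0\times\{0\}$. For $\theta\in(0,1)$, consider the Lipschitz vector fields
$$Y_1=Y_5=(0,p'\log\theta),\quad Y_2=(0,g(p)),\quad Y_3=(-h(p'),0),\quad Y_4=\tfrac\pi2(p',-p).$$
Their time-one maps, applied in the order $1,\dots,5$, compose to
$$G(p,p')=\Big(g(p)+\theta p',\ \theta\big[h(g(p)+\theta p')-p\big]\Big).$$
The difference $G(p,p')-(g(p),0)$ vanishes on $K$. Choose $\theta$ so small that this difference is $\nu$-Lipschitz.

Let $\beta_1,\dots,\beta_6$ be continuous nonnegative functions of integral one, supported in consecutive disjoint subintervals of $(0,2\pi)$, and extend them periodically. Define
$$F(\phi,x)=\sum_{i=1}^5\beta_i(\phi)Y_i(x)+\beta_6(\phi)\,[0,2\pi]\,(E(p),0).$$
With $\sigma_s$ acting on the first factor,
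$$\mathcal P(x)=\{\sigma_sG(x):0\le s\le2\pi\},$$
and $\mathcal P(K)=K$. Let $D$ be the closed $\frac12$-neighbourhood of $K$. By (5), there is $\Lambda\ge1$, independent of $\nu$, such that $\mathcal P$ is $\Lambda$-Lipschitz and
$$\operatorname{dist}(x',K)\le\Lambda\nu\operatorname{dist}(x,K)\qquad(x\in D,\ x'\in\mathcal P(x)). \tag{6}$$
Choose $\nu$ with $\Lambda\nu^{(1-\gamma)/2}\le\kappa$. Then $\mathcal P(D)\subset D$.

***Step 4: Convergence.*** For $x\in K$, the set $\mathcal P^N(x)$ is a $\sigma$-orbit segment of duration $2\pi(2^N-1)$. Along it, $w_{N-1}$ takes every value, and $w_{N-1}$ determines all earlier coordinates. By (4),
$$d_H(\mathcal P^N(x),K)\le3\nu^{N-1}.$$
For $x\in D$, apply (6) during the first $M=\lfloor N/2\rfloor$ cycles, and then compare with funnels that start in $K$. This gives
$$d_H(\mathcal P^N(x),K)\le\Lambda^N\nu^{M}+3\nu^{N-M-1}\le C_1(\Lambda\sqrt\nu)^N\le C_1\kappa^N .$$
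Finally, for $x,y\in D$,
$$d_H(\mathcal P^N(x),\mathcal P^N(y))\le\min\{\Lambda^N|x-y|,\ 2C_1(\Lambda\sqrt\nu)^N\}\le C\big(\Lambda\nu^{(1-\gamma)/2}\big)^N|x-y|^\gamma .$$
This proves i). Step 1 and Theorem 1 give ii). $\square$

## V. Application in Systems with Uncertain Tempo

The geometrically periodic systems of [1] have the form $\dot x\in X(\phi,x)$, $\dot\phi\in\Omega(x)$, where $\Omega(x)$ is an interval of angular velocities bounded away from zero. In the phase coordinate they become (1), with
$$F(\phi,x)=\{v/\omega:v\in X(\phi,x),\ \omega\in\Omega(x)\}.$$
For the bounded, convex-valued, Lipschitz data of [1] on a compact convex domain, Assumption 1 holds after extending $F$ by nearest-point projection.

Theorem 2 therefore applies whenever the Poincaré map contracts on a forward invariant compact set. All states of the pattern can then reach exactly the same state at the same accumulated phase. Also, every point of $K^\circ$ lies on a solution of period $2\pi N$, for each sufficiently large $N$.

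For smooth models, the cells can be replaced by manifolds.

**Corollary 2.** In addition to Assumption 1, suppose that $F(\phi,x)=\{g(\phi,x,u):u\in\mathcal U\}$, with $\mathcal U\subset\mathbb R^l$ compact. Suppose that $g$ and its $x$-derivatives up to order $m\ge1$ are continuous, and that $D_xg$ is bounded. If $K$ is a contracting pattern of rank $k$, then $K^\circ$ is a $k$-dimensional $C^m$ submanifold. Every point of $K$ has a neighbourhood in $K$ that lies in such a submanifold.

*Proof.* Let $z,z'\in K^\circ$. By Theorem 2, some solution leads from $z$ to $z'$ in a whole number of cycles. Filippov's selection lemma realizes it by a measurable input $u(\cdot)$. The flow of this input is a bi-Lipschitz $C^m$ diffeomorphism $\Gamma$ with $\Gamma(z)=z'$ and $\Gamma(K)\subset K$.

By the construction of $K^\circ$, the point $z$ lies in some $S(\psi)$. Both $S(\psi)$ and $\Gamma(S(\psi))=S(\Gamma\circ\psi)$ are open in $K$, by Step 2 of Theorem 1. Hence $\Gamma(V\cap K^\circ)=\Gamma(V)\cap K^\circ$ for a small ambient neighbourhood $V$ of $z$. This says that the locally compact set $K^\circ$ is $C^m$-homogeneous.

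Every locally compact $C^m$-homogeneous subset of $\mathbb R^n$ is a $C^m$ submanifold ([18] for $m=1$, and [19, Cor. 1.3] in general). Its dimension here is $k$, by Theorem 1. Finally, any $x\in K$ is sent into $K^\circ$ by such a flow $\Gamma$, and $\Gamma^{-1}(K^\circ)$ contains a neighbourhood of $x$ in $K$. $\square$

Thus a smooth contracting gait model without impacts locally satisfies $n-k$ independent smooth constraints on its pattern, whatever the uncertainty does.

## VI. Conclusion

For periodic convex-valued Lipschitz inclusions, a contracting pattern has integer dimension and finite positive measure in that dimension, and the funnels that start in it merge in finite time. For a convergent pattern, finite measure in the dimension of its funnels is equivalent to merging. Exponential convergence alone guarantees neither.

We leave three questions open: i) whether $K\setminus K^\circ$ can have positive $k$-dimensional measure; ii) whether $K^\circ$ has bi-Lipschitz charts when the data are only Lipschitz; and iii) whether convergence of all funnels from a convex invariant domain already forces solidity.

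## References

[1] C. Qian and Y. Fang, "Invariance and contraction in geometrically periodic systems with differential inclusions," arXiv preprint, Apr. 2021.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] S. B. Nadler, "Multi-valued contraction mappings," *Pacific J. Math.*, vol. 30, 1969.

[5] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[6] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[7] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[8] J. S. W. Lamb, M. Rasmussen, and C. S. Rodrigues, "Topological bifurcations of minimal invariant sets for set-valued dynamical systems," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

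[9] K. Kourliouros, I. P. Longo, and M. Rasmussen, "Invariant sets and boundary systems of nonautonomous differential inclusions," arXiv:2604.26713, 2026.

[10] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[11] A. Montanari and D. Morbidelli, "A Frobenius-type theorem for singular Lipschitz distributions," arXiv:1110.4519, 2011.

[12] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.

[13] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton Univ. Press, 1941.

[15] H. Hermes, "On continuous and measurable selections and the existence of solutions of generalized differential equations," *Proc. Amer. Math. Soc.*, vol. 29, 1971.

[16] S. Smale, "Differentiable dynamical systems," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

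[17] V. L. Klee, "Some topological properties of convex sets," *Trans. Amer. Math. Soc.*, vol. 78, 1955.

[18] D. Repovš, A. B. Skopenkov, and E. V. Ščepin, "$C^1$-homogeneous compacta in $\mathbb R^n$ are $C^1$-submanifolds of $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 124, 1996.

[19] A. Wilkinson, "The cohomological equation for partially hyperbolic diffeomorphisms," *Astérisque*, vol. 358, 2013; arXiv:0809.4862.
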